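# A TOPOLOGICAL CRITERION FOR TESTING A MEAN UNDER A GENERAL MOMENT CONDITION

Claude

*Autonomous unpublished manuscript*

*For i.i.d. observations in $\mathbb R^d$ with $E(\|X\|+\lambda(X))<\infty$, where $\lambda:\mathbb R^d\to[0,\infty]$ is any Borel function, a necessary and sufficient condition is given for deciding between two sets of values of $EX$ with almost surely finitely many errors. The sets are assumed either to be analytic or to lie in the interior of the convex hull of $\{\lambda<\infty\}$. The $F_\sigma$ and open-set criteria of Dembo and Peres are the two extremes of this condition. For interior means the result extends to separable Banach spaces.*

*AMS subject classifications.* Primary 62F03; secondary 62G10, 60B11.
*Keywords and phrases.* Discernibility, moment conditions, Baire category.

## 1. Introduction

Imagine sampling a nonconstant real random variable $Y$ about which you know only that its variance $\sigma^2$ is finite. After each observation you announce which of two hypotheses you believe, and you hope to be wrong only finitely often. Which questions can be settled in this way? We shall see that $\sigma^2\le1$ can be told from $\sigma^2>1$, while $\sigma^2<1$ cannot be told from $\sigma^2\ge1$. When the mean is also involved, the answer is more delicate. The hypothesis "the mean is irrational and $\sigma^2=1$" can be told from "the mean is a reduced fraction $p/q$ with $q\ge2$, and $\sigma^2=1+1/q$." With $1-1/q$ in place of $1+1/q$, this becomes impossible.

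Dembo and Peres [4], continuing the work of [3] and [10], solved the problem for the mean of a random vector in two cases. If a moment of order $p>1$ is assumed, the two sets of means must be separated by $F_\sigma$-sets. If only a first moment is assumed, they must be separated by open sets. The questions above concern the mean of $(Y,Y^2)$ and fall under neither case. Here we find the criterion for a general moment condition, which may treat different directions differently and may restrict the support. In dimension two or more, a continuum of distinct criteria appears between the two known ones. Section 2 contains the statements, examples and a comparison with earlier work. The deterministic lemmas are collected in Section 3, the results are proved in Section 4, and Section 5 treats some variants.

## 2. Statement of results

Throughout, $\mathbb B$ is a real separable Banach space and $I$ is a finite or countable set.

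**DEFINITION** ([4]). Ensembles $H_i$, $i\in I$, of Borel probability measures on $\mathbb B$ are *discernible* if there are Borel maps $f_n:\mathbb B^n\to I$ with the following property: whenever $X_1,X_2,\dots$ are i.i.d. with law in $H_i$, almost surely $f_n(X_1,\dots,X_n)=i$ for all large $n$.

A *moment function* is any Borel map $\lambda:\mathbb B\to[0,\infty]$. We write
$$w(x)=1+\|x\|+\lambda(x),\qquad S=\{\lambda<\infty\},\qquad \Omega=\operatorname{int}\operatorname{conv}S .$$
For $A\subset\mathbb B$, let $H(A;\lambda)$ consist of the probability measures $\mu$ with $\int w\,d\mu<\infty$ whose mean $m(\mu)=\int x\,d\mu$ lies in $A$. We begin with $\mathbb B=\mathbb R^d$.

**DEFINITION.** The *tail body* $L$ of $\lambda$ is the convex hull of the origin and all limit points of $x/w(x)$ as $\|x\|\to\infty$ with $x\in S$. It is a compact subset of the unit ball. A set $E\subset\mathbb R^d$ is an *$L$-set* if there are closed sets $F_k$ and numbers $\delta_k>0$ such that
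$$E=\bigcup_{k=1}^\infty F_k\qquad\text{and}\qquad F_k-\delta_kL\subset E\quad\text{for all }k .$$

For a nonempty face $\Phi$ of $\operatorname{conv}S$ (possibly $\operatorname{conv}S$ itself), let $\lambda_\Phi$ equal $\lambda$ on the affine hull of $\Phi$ and $\infty$ elsewhere. Denote its tail body by $L_\Phi$, and the relative interior of $\Phi$ by $\operatorname{ri}\Phi$.

**THEOREM 1.** *Let $\lambda$ be a moment function on $\mathbb R^d$ with tail body $L$, and let $A_0,A_1\subset\mathbb R^d$.*

(i) *Suppose that $A_0\cup A_1\subset\Omega$, which is automatic if $\lambda$ is finite. Then $H(A_0;\lambda)$ and $H(A_1;\lambda)$ are discernible iff $A_0$ and $A_1$ are contained in disjoint $L$-sets.*

(ii) *Suppose instead that $A_0$ and $A_1$ are analytic (for instance, Borel). Then $H(A_0;\lambda)$ and $H(A_1;\lambda)$ are discernible iff, for every nonempty face $\Phi$ of $\operatorname{conv}S$, the sets $A_0\cap\operatorname{ri}\Phi$ and $A_1\cap\operatorname{ri}\Phi$ are contained in disjoint $L_\Phi$-sets.*

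**REMARK 1.** For $\lambda(x)=\|x\|^p$ with $p>1$ we have $L=\{0\}$, and the $L$-sets are the $F_\sigma$-sets. For $p=1$ the tail body is a ball centered at the origin, and the $L$-sets are the open sets. These two cases of part (i) make up Theorem 1 of [4].

To see why $L$ enters, put a mass $\delta/w(x)$ at a distant point $x$. It is unlikely to be sampled for a long time, it adds only $\delta$ to $\int w\,d\mu$, and it moves the mean by about $\delta x/w(x)$. A law with mean $z$ can therefore pose as one with mean in $z-\delta L$.

**REMARK 2.** Analyticity cannot be omitted from part (ii). Let $S$ be the unit circle, partitioned into non-Borel sets $A_0$ and $A_1$. The condition on faces holds. But the ensembles consist of point masses, so discernibility would make $A_0$ Borel.

The criterion determines the tail body up to constant factors, and every shape occurs.

**COROLLARY 1.** *Let $\lambda,\lambda'$ be finite moment functions on $\mathbb R^d$ with tail bodies $L,L'$. Every pair $(A_0,A_1)$ that is discernible under $\lambda$ is discernible under $\lambda'$ iff $L'\subset cL$ for some $c<\infty$. Moreover, for each compact convex $K\ni0$ there is a finite moment function whose tail body satisfies $cK\subset L\subset K$ for some $c>0$.*

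Finite moment functions thus yield exactly four criteria on the line, and a continuum of them when $d\ge2$. Among such functions, the $F_\sigma$ criterion is valid precisely when $\lambda(x)/\|x\|\to\infty$, so the superlinear growth assumed in Remark 1 of [4] cannot be weakened. The open-set criterion is valid precisely when $0\in\operatorname{int}L$.

We turn to hypotheses about a real parameter $\theta:\Omega\to\mathbb R$. Say that $\theta$ can be *lowered* at level $t$ if there are $z\in\Omega$ and $v\in L$ with $\theta(z)=t$ and $\theta(z-sv)<t$ for all small $s>0$. Define *raised* by reversing the last inequality.

**COROLLARY 2.** *Let $\lambda$ be a moment function on $\mathbb R^d$, let $\theta:\Omega\to\mathbb R$ be continuous, and let $J_0,J_1\subset\theta(\Omega)$. Put $H_j=H(\theta^{-1}(J_j);\lambda)$.*

(i) *Suppose that $\theta(z-v)=\theta(z)$ whenever $v\in L$ and $z,z-v\in\Omega$. Then $H_0,H_1$ are discernible iff $J_0,J_1$ lie in disjoint $F_\sigma$-sets.*

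(ii) *Suppose that $\theta(z-v)\le\theta(z)$ for all such $z,v$, and that $\theta$ can be lowered at every level in $\theta(\Omega)$. Then $H_0,H_1$ are discernible iff neither of $J_0,J_1$ contains the limit of a nondecreasing sequence from the other.*

(iii) *Suppose that $\theta$ can be both lowered and raised at every level in $\theta(\Omega)$. Then $H_0,H_1$ are discernible iff $J_0,J_1$ lie in disjoint open sets.*

**EXAMPLES.** In each example $\lambda$ vanishes on the range of $X$ and is infinite elsewhere. Thus nothing is assumed beyond the existence of $EX$.

(a) For a nonnegative variable $X$ we have $L=[0,1]$ and $\Omega=(0,\infty)$. The mean falls under case (ii) of Corollary 2.

(b) Let $X=(Y,Y^2,\dots,Y^k)$ with $Y$ real, and let $e_k$ be the last coordinate vector. Then $L=[0,1]e_k$ for even $k$, and $L=[-1,1]e_k$ for odd $k$. The set $\Omega$ corresponds to laws with more than $k/2$ support points. For $k=2$, the mean of $Y$ falls under case (i) and the variance under case (ii). For $k=3$, the skewness falls under case (iii). For $k=4$, the skewness falls under case (i) and the kurtosis under case (ii).

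(c) Let $X=(Y,YY^{\mathsf T})$ with $Y\in\mathbb R^k$, $k\ge2$, and give the symmetric matrices the Frobenius norm. Then $L=\{(0,T):T\succeq0,\ \operatorname{tr}T\le1\}$, and $\Omega$ corresponds to nonsingular covariance matrices. Each eigenvalue of the covariance matrix, and its determinant, falls under case (ii). A correlation coefficient falls under case (iii): subtract from the covariance matrix a small multiple of $uu^{\mathsf T}$ with $u=e_1\pm e_2$.

(d) Take $k=2$ in (b), and use the mean and variance as coordinates. This change of coordinates is a homeomorphism commuting with vertical translations, so it preserves $L$-sets. Let
$$A_0=\{(a,1):a\notin\mathbb Q\},\qquad A_1^\pm=\{(p/q,\,1\pm1/q):q\ge2,\ \gcd(p,q)=1\}.$$
By (b), the pair $(A_0,A_1^+)$ is discernible. Now let $E=\bigcup F_n$ be an $L$-set containing $A_0$. By Baire's theorem, some $F_n$ contains a segment of the line $\mathbb R\times\{1\}$. Then $E$ contains a rectangle below this segment, so it meets $A_1^-$. Hence $(A_0,A_1^-)$ is not discernible, although these sets lie in disjoint $F_\sigma$-sets and no vertical line meets both.

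In infinite dimensions a single body no longer suffices (see Section 5). For a moment function on $\mathbb B$ and $R>0$, let $L_R$ be the closed convex hull of $\{0\}\cup\{x/w(x):x\in S,\ \|x\|>R\}$. For $F\subset\mathbb B$ and $\delta>0$, put
$$F^\delta=\bigcap_{R>0}\overline{F-\delta L_R}.$$
Call $E\subset\mathbb B$ a *$\lambda$-set* if $E=\bigcup_{k\ge1}F_k$, where $F_k^{\delta_k}\subset E$ for some $\delta_k>0$. In $\mathbb R^d$ these are the $L$-sets, by Lemma 3. The next theorem also allows each hypothesis its own moment condition.

**THEOREM 2.** *Let $\lambda_i$, $i\in I$, be moment functions on $\mathbb B$ that are finite on the same set $S$. Let $A_i\subset\Omega=\operatorname{int}\operatorname{conv}S$ and $H_i=H(A_i;\lambda_i)$. The following are equivalent.*

(a) *The ensembles $H_i$ are discernible.*

(b) *There are Borel maps $f_n:\mathbb B^n\to I$ such that $\liminf_n\mu^n(f_n=i)>1/2$ for every $i$ and every discrete $\mu\in H_i$.*

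(c) *There are pairwise disjoint sets $E_i\supset A_i$ such that each $E_i$ is a $\lambda_i$-set.*

(d) *The $H_i$ are contained in pairwise disjoint $F_\sigma$-sets of probability measures, in the topology of convergence in law.*

*The implications* (c) $\Rightarrow$ (d) $\Rightarrow$ (a) *hold for arbitrary moment functions and arbitrary sets $A_i$.*

**COROLLARY 3.** *Let $A_0,A_1$ be subsets of a separable Banach space, and write $H(A,p)=H(A;\|\cdot\|^p)$. For $p,q>1$:*

(i) *$H(A_0,p)$ and $H(A_1,q)$ are discernible iff $A_0,A_1$ lie in disjoint $F_\sigma$-sets;*

(ii) *$H(A_0,1)$ and $H(A_1,1)$ are discernible iff $A_0,A_1$ lie in disjoint open sets;*

(iii) *$H(A_0,1)$ and $H(A_1,q)$ are discernible iff $A_0\cap\overline{A_1}=\varnothing$.*

**PROOF.** For $\lambda=\|\cdot\|^p$ with $p>1$, the set $L_R$ lies in the ball of radius $R^{1-p}$. Hence $F^\delta=\overline F$, and the $\lambda$-sets are the $F_\sigma$-sets. For $p=1$, each $L_R$ is the closed ball of radius $1/2$, and the $\lambda$-sets are the open sets. Apply Theorem 2. $\square$

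The proof of the $F_\sigma$ criterion in [4] uses a rate of convergence for sample means and the translation invariance of Lebesgue measure. Neither is available in a general Banach space. Also, (a) $\Rightarrow$ (d) is proved in [4] for measures with densities in $L^p$, $p>1$, and it fails for general ensembles. Theorem 2 establishes it for the ensembles $H(A_i;\lambda_i)$ with no assumption on densities.

Several abstract characterizations of testability are known. Those of Le Cam and Schwartz [11], Ermakov [7] and Wu and Santhanam [20] use product measures or exhaustions by uniformly testable subfamilies. Ramdas [14] characterizes the existence of power-one tests through countably many finite-sample events. Nobel [12] shows that consistency in probability implies discernibility. Extending [8], Boeken, Skapinakis, Genin and Mooij [2] prove that $F_\sigma$ separation of the ensembles is necessary and sufficient for tests with open decision regions. These results are conditions on sets of measures, and they do not identify the discernible sets of means. Our necessity statements apply to all Borel tests.

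Hiding a change of the mean in a small distant atom goes back to Bahadur and Savage [1], and is the method used in [4] for $p=1$. One-sided phenomena for other functionals are studied in [5] and [6]. The closest precedent for Corollary 2(ii) is in [20], where increasing sequences are shown to obstruct the testing of entropy. The new ingredients here are the tail body and a category argument within each fiber of the mean map.

## 3. Separating sets and moving the mean

We first record the elementary properties of $\lambda$-sets.

**LEMMA 3.** (i) *The set $F^\delta$ is closed, contains $F$, and increases with $F$ and $\delta$. Its points are at distance at most $\delta$ from $F$, and $(F^\delta)^\eta\subset F^{\delta+\eta}$.*

(ii) *A countable union of $\lambda$-sets is a $\lambda$-set. So is every open set, and so is the intersection of a $\lambda$-set with an open set.*

(iii) *In $\mathbb R^d$ we have $F^\delta=\overline F-\delta L$. Hence the $\lambda$-sets are the $L$-sets.*

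**PROOF.** (i) Each $L_R$ is convex, contains $0$ and lies in the unit ball. This gives all the assertions, the last one because $\delta L_R+\eta L_R=(\delta+\eta)L_R$.

(ii) The claim on unions is immediate. Let $E=\bigcup F_k$ be a $\lambda$-set with constants $\delta_k$, and let $G$ be open. Put $G_n=\{x:\operatorname{dist}(x,\mathbb B\setminus G)\ge2/n\}$. The sets $F_k\cap G_n$ cover $E\cap G$, and by (i), $(F_k\cap G_n)^\delta\subset E\cap G$ for $\delta=\min(\delta_k,1/n)$. Taking $E=\mathbb B$ shows that $G$ is a $\lambda$-set.

(iii) Let $K_R$ be the closure of $\{0\}\cup\{x/w(x):x\in S,\ \|x\|>R\}$. These compact sets decrease, $L_R=\operatorname{conv}K_R$, and $L=\operatorname{conv}\bigcap_RK_R$. A point of $\bigcap_R L_R$ is, for each $n$, a convex combination of $d+1$ points of $K_n$. Passing to a subsequence shows that it lies in $L$, so $\bigcap_RL_R=L$.

Clearly $\overline F-\delta L\subset F^\delta$. If $y\in F^\delta$, choose $z_n\in F$ and $v_n\in L_n$ with $z_n-\delta v_n\to y$. Along a subsequence $v_n\to v\in L$, and then $y+\delta v\in\overline F$. $\square$

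The next lemma is the usual reduction argument for $F_\sigma$-sets, adapted to our setting.

**LEMMA 4.** (i) *Suppose that each $A_i$, $i\in I$, is covered by countably many sets $F$, for each of which there is $\delta>0$ such that $F^\delta$, formed with $\lambda_i$, misses every $A_j$ with $j\ne i$. Then the $A_i$ lie in pairwise disjoint sets $E_i$, where $E_i$ is a $\lambda_i$-set.*

(ii) *In any metric space, if each $A_i$ is covered by countably many closed sets that miss every $A_j$ with $j\neq i$, then the $A_i$ lie in pairwise disjoint $F_\sigma$-sets.*

**PROOF.** (i) List all the covering sets as $F_1,F_2,\dots$, with constants $\delta_k$ and labels $i(k)\in I$. Using $\lambda_{i(k)}$, form
$$C_k=F_k^{\delta_k},\qquad U_k=\bigcup_{n\ge2}F_k^{(1-1/n)\delta_k}.$$
By Lemma 3(i), $U_k$ is a $\lambda_{i(k)}$-set and $F_k\subset U_k\subset C_k$. Define
$$E_i=\bigcup_{k:\,i(k)=i}\Big(U_k\setminus\bigcup_{l<k,\ i(l)\ne i}C_l\Big).$$
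This set contains $A_i$, and it is a $\lambda_i$-set by Lemma 3(ii). If $l<k$ have different labels, the term with index $l$ lies in $C_l$ and the term with index $k$ misses $C_l$. So the $E_i$ are disjoint.

(ii) Use the same formula, with $U_k=C_k$ the given closed sets. $\square$

For the rest of this section, assume the hypotheses of Theorem 2. Choose a countable set $D\subset S$ such that, for all $i,j\in I$, the triples $(x,\lambda_i(x),\lambda_j(x))$ with $x\in D$ are dense among those with $x\in S$. This is possible because $\mathbb B\times\mathbb R^2$ is a separable metric space and $I$ is countable.

Fix $i\in I$, and form $w$, $L_R$ and $F^\delta$ with $\lambda_i$. For signed measures on $D$ write
$$\|\mu\|_1=\sum_{x\in D}|\mu\{x\}|,\qquad\|\mu\|_w=\sum_{x\in D}w(x)|\mu\{x\}| .$$
Let $M$ be the set of probability measures on $D$ with $\|\mu\|_w<\infty$. Under $\|\cdot\|_w$ it is a complete separable metric space, in which the finitely supported measures are dense. Both $\|\mu-\nu\|_1$ and $\|m(\mu)-m(\nu)\|$ are at most $\|\mu-\nu\|_w$.

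Small changes of the mean can be produced by small changes in $\|\cdot\|_w$. This is a form of the open mapping theorem of Robinson [15] and Ursescu [19], and we include a proof.

**LEMMA 5.** *Every $z\in\Omega$ is the mean of a member of $M$. If $\mu\in M$ has mean $z\in\Omega$, $j\in I$ and $\varepsilon>0$, then there is $\eta>0$ with the following property. Each $y$ with $\|y-z\|<\eta$ is the mean of some $\mu'\in M$ satisfying $\|\mu'-\mu\|_w<\varepsilon$ and $\int\lambda_j\,d\mu'<\infty$.*

**PROOF.** Put $W=w+\lambda_j$ and $C_n=\operatorname{conv}\{x\in D:W(x)<n\}$. By the choice of $D$, the closure $\overline{C_n}$ contains $\{x\in S:W(x)<n\}$. These closures therefore increase to a superset of $\Omega$. By Baire's theorem, some $\overline{C_n}$ contains a ball, with center $u$ say.

Choose $s>0$ so small that $u'=z+s(z-u)\in\Omega$, and increase $n$ until $u'\in\overline{C_n}$. Since $z=(u'+su)/(1+s)$, convexity shows that $\overline{C_n}$ contains an open ball about $z$. Call its radius $2r$.

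Let $\|y_0-z\|<r$. Inductively choose $g_k\in C_n$ with $\|g_k-y_{k-1}\|<2^{-k}r$, and put $y_k=2y_{k-1}-g_k$. Then $\|y_k-y_{k-1}\|<2^{-k}r$, so every $y_k$ stays in the ball and the induction continues. We obtain $y_0=\sum_{k\ge1}2^{-k}g_k$. Each $g_k$ is the mean of a finitely supported measure on $D\cap\{W<n\}$. Mixing these measures gives
$$\pi\in M\quad\text{with}\quad m(\pi)=y_0,\qquad\int W\,d\pi\le n. \tag{1}$$
Taking $y_0=z$ proves the first assertion.

For the second, choose $t\in(0,1)$ with $t(n+\|\mu\|_w+1)<\varepsilon/2$. Choose a finitely supported $\nu\in M$ with $\|\nu-\mu\|_w<\min(1,\varepsilon/2,tr/2)$, and set $\eta=tr/2$. If $\|y-z\|<\eta$, the point
$$y_0=z+t^{-1}\big[(y-z)-(1-t)(m(\nu)-z)\big]$$
satisfies $\|y_0-z\|<r$. With $\pi$ as in (1), the measure $\mu'=(1-t)\nu+t\pi$ has mean $y$ and integrates $\lambda_j$. Finally,
$$\|\mu'-\mu\|_w\le\|\nu-\mu\|_w+t(\|\pi\|_w+\|\nu\|_w)<\varepsilon.\qquad\square$$

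Changes in the tail directions can be made at bounded cost in $\|\cdot\|_w$ and negligible cost in total variation.

**LEMMA 6.** *If $\mu\in M$ has mean $y\in\Omega\cap F^\delta$, then there are $\mu_n\in M$ such that*
$$m(\mu_n)\in F,\qquad\|\mu_n-\mu\|_1\to0,\qquad\limsup_n\|\mu_n-\mu\|_w\le\delta .$$

**PROOF.** By the choice of $D$, the set $L_R$ does not change when $S$ is replaced by $D$ in its definition. Hence there are $z_n\in F$ and finite sums
$$v_n=\sum_{x\in D,\ \|x\|>n}c_{n,x}\frac{x}{w(x)},\qquad c_{n,x}\ge0,\quad\sum_xc_{n,x}\le1,$$
such that $z_n-\delta v_n\to y$. Let $\tau_n$ give mass $\delta c_{n,x}/w(x)$ to $x$. Then $\int x\,d\tau_n=\delta v_n$ and $\|\tau_n\|_w\le\delta$, while the total mass $s_n$ of $\tau_n$ is at most $\delta/n$.

The points $y_n=(z_n-\delta v_n)/(1-s_n)$, defined for large $n$, converge to $y$. By Lemma 5, for large $n$ there are $\nu_n\in M$ with $m(\nu_n)=y_n$ and $\|\nu_n-\mu\|_w\to0$. The probability measures $\mu_n=(1-s_n)\nu_n+\tau_n$ have mean $z_n$ and satisfy $\|\mu_n-\tau_n-\mu\|_w\to0$. The assertions follow. $\square$

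## 4. Discernibility: Proofs

Fix continuous functions $h_l:\mathbb B\to[0,1]$ such that $\iota(\mu)=(\int h_l\,d\mu)_{l\ge1}$ embeds the probability measures on $\mathbb B$, with the topology of convergence in law, homeomorphically into $Q=[0,1]^{\mathbb N}$ (see [13], Section II.6). Give $Q$ the metric $\rho(q,q')=\sum_l2^{-l}|q_l-q'_l|$, under which it is compact. Let $\hat\mu_n$ denote the empirical measure of $X_1,\dots,X_n$. We use the decision rule of [4], Lemma 3, in the following form.

**LEMMA 7.** *Let $K_1,K_2,\dots$ be compact subsets of $Q$ with labels $i(k)\in I$. Put $f_n=i(k)$, where $k$ is the least index with $\rho(\iota(\hat\mu_n),K_k)<n^{-1/8}$. If there is no such index, let $f_n$ be a fixed element of $I$. Suppose that the observations are i.i.d. with law $\mu$, and that $\iota(\mu)$ lies in some $K_k$ with label $i$ and in none with another label. Then almost surely $f_n=i$ for all large $n$.*

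**PROOF.** An average of $n$ independent centered variables bounded by $1$ has fourth moment at most $3n^{-2}$. By Jensen's inequality the same bound holds for $E\rho(\iota(\hat\mu_n),\iota(\mu))^4$. Thus
$$P\big(\rho(\iota(\hat\mu_n),\iota(\mu))\ge n^{-1/8}\big)\le3n^{-3/2},$$
and almost surely this event occurs only finitely often. An index $k$ with $\iota(\mu)\in K_k$ therefore qualifies for all large $n$. The finitely many earlier sets with other labels are at positive distance from $\iota(\mu)$, so eventually none of them qualifies. $\square$

**PROOF OF THEOREM 2.** The implication (a) $\Rightarrow$ (b) follows from bounded convergence.

(d) $\Rightarrow$ (a). Write each separating $F_\sigma$-set as a countable union of closed sets $C$. Since $\iota$ is an embedding, the closure of $\iota(C)$ in $Q$ contains $\iota(\mu)$ only if $\mu\in C$. Apply Lemma 7 to these closures.

(c) $\Rightarrow$ (d). Fix $i$, form $w$ and $L_R$ with $\lambda_i$, and write $E_i=\bigcup F_k$ with $F_k^{\delta_k}\subset E_i$. The countably many sets
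$$P_{k,N}=\Big\{\mu\in H(F_k;\lambda_i):\int_{\|x\|>N}w\,d\mu\le\delta_k\Big\}$$
cover $H_i$. By Lemma 4(ii), it suffices to show that their closures miss $H_j$ for $j\ne i$.

Let $\mu_n\in P_{k,N}$ converge in law to a measure $\mu$ with finite first moment. For $R\ge N$, choose a continuous $\chi_R:\mathbb B\to[0,1]$ equal to $1$ on $\{\|x\|\le R\}$ and to $0$ on $\{\|x\|\ge2R\}$. Then
$$m(\mu_n)-\int x\chi_R\,d\mu_n=\int\frac{x}{w(x)}\,(1-\chi_R)\,w\,d\mu_n .$$
The measure $(1-\chi_R)w\,d\mu_n$ has mass at most $\delta_k$ and is carried by $\{x:\lambda_i(x)<\infty,\ \|x\|>R\}$. As $L_R$ is closed, convex and contains $0$, the right side lies in $\delta_kL_R$. Hence $\int x\chi_R\,d\mu_n\in F_k-\delta_kL_R$.

The function $x\chi_R(x)$ is bounded and continuous. By Skorohod's representation and dominated convergence, its integrals under $\mu_n$ converge in norm to its integral under $\mu$. Consequently
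$$\int x\chi_R\,d\mu\in\overline{F_k-\delta_kL_R}\subset\overline{F_k-\delta_kL_{R'}}\qquad\text{for }R'\le R .$$
Letting $R\to\infty$ with $R'$ fixed gives $m(\mu)\in F_k^{\delta_k}\subset E_i$. So $\mu\notin H_j$ for $j\ne i$. Neither this implication nor the preceding one used the assumptions on $S$ and $\Omega$.

(b) $\Rightarrow$ (c). Fix $i$ and use the space $M$ of Section 3. We verify the hypothesis of Lemma 4(i).

*Step 1.* Define
$$G_N=\{\mu\in M:\mu^n(f_n=i)\ge\tfrac12\text{ for all }n\ge N\}.$$
Since $\|\mu^n-\nu^n\|_1\le n\|\mu-\nu\|_1$, each $G_N$ is closed in $M$ for $\|\cdot\|_1$, and hence also for $\|\cdot\|_w$. By (b), every $\mu\in M$ with mean in $A_i$ belongs to some $G_N$, and no $G_N$ meets $H_j$ for $j\ne i$.

Let $M_0$ be a countable $\|\cdot\|_w$-dense subset of $M$. For $N\ge1$, $\nu\in M_0$ and rationals $0<\delta\le r$, let $F(N,\nu,r,\delta)$ be the set of $z\in A_i$ with these two properties:

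($\alpha$) every $\mu\in M$ with $m(\mu)=z$ and $\|\mu-\nu\|_w<3r$ belongs to $G_N$;

($\beta$) every $y$ with $\|y-z\|<2\delta$ is the mean of some $\mu\in M$ with $\|\mu-\nu\|_w<r$.

*Step 2.* These countably many sets cover $A_i$. Indeed, let $z\in A_i$. The fiber $M_z=\{\mu\in M:m(\mu)=z\}$ is nonempty by Lemma 5. It is complete, and it is covered by the closed sets $G_N$. Baire's theorem provides $N$, a measure $\mu_z\in M_z$ and a rational $r>0$ such that $G_N$ contains every $\mu\in M_z$ with $\|\mu-\mu_z\|_w<4r$.

Choose $\nu\in M_0$ with $\|\nu-\mu_z\|_w<r/2$. Then ($\alpha$) holds. Lemma 5, applied at $\mu_z$ with $\varepsilon=r/2$, gives ($\beta$) for all small $\delta$.

*Step 3.* Let $F=F(N,\nu,r,\delta)$, and suppose that $y\in F^\delta\cap A_j$ for some $j\ne i$. Some point of $F$ is at distance less than $2\delta$ from $y$. So ($\beta$) yields $\mu\in M$ with $m(\mu)=y$ and $\|\mu-\nu\|_w<r$. Since $y\in\Omega$, Lemma 5 allows us to perturb $\mu$, keeping both properties, so that $\int\lambda_j\,d\mu<\infty$. Then $\mu\in H_j$.

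Take $\mu_n$ from Lemma 6. Their means lie in $F$, and
$$\limsup_n\|\mu_n-\nu\|_w<r+\delta<3r .$$
By ($\alpha$), $\mu_n\in G_N$ for large $n$. Since $\|\mu_n-\mu\|_1\to0$, also $\mu\in G_N$, contrary to Step 1. Thus $F^\delta$ misses every $A_j$ with $j\ne i$, and Lemma 4(i) gives (c). $\square$

For part (ii) of Theorem 1, uncountably many faces must be handled by a single Borel test. We use the following theorem of Saint Raymond [17]; see also [18], Section 5.12.

*Let $Z$ and $Q$ be Polish spaces and let $B_0,B_1\subset Z\times Q$ be analytic. Suppose that for each $\zeta\in Z$ some $\sigma$-compact set contains the section $B_0(\zeta)$ and misses $B_1(\zeta)$. Then there are Borel sets $K_k\subset Z\times Q$ with compact sections whose union contains $B_0$ and misses $B_1$.*

We also use that, for a Borel set $K$ with compact sections, $\zeta\mapsto K(\zeta)$ is a Borel map into the space of compact subsets of $Q$ ([9], Theorem 28.8).

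**PROOF OF THEOREM 1.** (i) This is the equivalence of (a) and (c) in Theorem 2, combined with Lemma 3(iii).

(ii.1) Assume discernibility, and let $\Phi$ be a nonempty face. The smaller ensembles $H(A_j\cap\operatorname{ri}\Phi;\lambda_\Phi)$ are also discernible. We have $\Phi=\operatorname{conv}(S\cap\Phi)$ by [16], Theorem 18.3. So $\operatorname{ri}\Phi$ lies in the interior of $\operatorname{conv}\{\lambda_\Phi<\infty\}$ relative to $\operatorname{aff}\Phi$.

Translating a moment function does not change its tail body. We may therefore regard $\operatorname{aff}\Phi$ as a Euclidean space and apply part (i) in it. The resulting $L_\Phi$-sets are also $L_\Phi$-sets of $\mathbb R^d$, because $\operatorname{aff}\Phi$ is closed.

(ii.2) Assume the condition on faces, and put $H_j=H(A_j;\lambda)$. Let $V(\mu)$ be the smallest affine subspace of full $\mu$-measure. Let $\Pi(\mu)$ be the orthogonal projection of $\mathbb R^{d+1}$ onto the range of the matrix
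$$\Gamma(\mu)=\int\frac{(1,x)(1,x)^{\mathsf T}}{1+\|x\|^2}\,d\mu(x).$$
The kernel of $\Gamma(\mu)$ consists of the coefficient vectors of affine functions vanishing $\mu$-almost everywhere. Thus $\Pi(\mu)$ and $V(\mu)$ determine each other. The map $\Pi$ is Borel, with values in the space $Z$ of $(d+1)\times(d+1)$ matrices.

Under i.i.d. sampling from $\mu$, almost surely $V(\hat\mu_n)\subset V(\mu)$ and $\Gamma(\hat\mu_n)\to\Gamma(\mu)$. Rank is lower semicontinuous, so almost surely
$$\Pi(\hat\mu_n)=\Pi(\mu)\quad\text{for all large }n. \tag{2}$$

Fix an affine subspace $V$, and consider any $\mu$ with $\int w\,d\mu<\infty$ and $V(\mu)=V$. It is carried by $S\cap V$, so this set affinely spans $V$. Its mean lies in $O=\operatorname{ri}\operatorname{conv}(S\cap V)$. Otherwise some nonconstant affine function on $V$ would be nonnegative on $S\cap V$ and nonpositive at $m(\mu)$. That function would vanish $\mu$-almost everywhere, contradicting the minimality of $V$.

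The set $O$ is a relatively open convex subset of $\operatorname{conv}S$. By [16], Theorem 18.2, it lies in $\operatorname{ri}\Phi$ for a single face $\Phi$, and then $V\subset\operatorname{aff}\Phi$. It follows that
$$\{\mu\in H_j:V(\mu)=V\}\subset H(A_j\cap\operatorname{ri}\Phi;\lambda_\Phi),\qquad j=0,1 .$$
By (c) $\Rightarrow$ (d) of Theorem 2, the two ensembles on the right lie in disjoint $F_\sigma$-sets. Taking closures of the closed pieces in $Q$, we see that the image under $\iota$ of either ensemble lies in a $\sigma$-compact set missing the image of the other.

Now let
$$B_j=\{(\Pi(\mu),\iota(\mu)):\mu\in H_j\}\subset Z\times Q .$$
The set $\{\mu:\int w\,d\mu<\infty\}$ is Borel and $m$ is a Borel function on it. Hence $H_j$ and $B_j$ are analytic. We have just checked the hypothesis of Saint Raymond's theorem, for both orders of $B_0$ and $B_1$. So there are Borel sets $K_{j,k}$ with compact sections such that $\bigcup_kK_{j,k}$ contains $B_j$ and misses $B_{1-j}$.

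Enumerate the pairs $(j,k)$, giving $(j,k)$ the label $j$. At time $n$, apply the rule of Lemma 7 to the sections $K_{j,k}(\Pi(\hat\mu_n))$. This defines Borel maps $f_n$. By (2), they eventually agree with the rule based on the fixed sections $K_{j,k}(\Pi(\mu))$. Lemma 7 completes the proof. $\square$

**PROOF OF COROLLARY 1.** If $L'\subset cL$, every $L$-set is an $L'$-set, and Theorem 1(i) applies.

Otherwise choose $v_n\in L'\setminus nL$, and put $A_0=\{0\}$ and $A_1=\{-v_n/n:n\ge1\}$. These lie in the disjoint $L$-sets $\bigcup_{0<\delta<1}(-\delta L)$ and $\mathbb R^d\setminus(-L)$. However, an $L'$-set containing $0$ contains $-\delta L'$ for some $\delta>0$, and so meets $A_1$. The pair is thus discernible under $\lambda$ but not under $\lambda'$.

Given $K$, let $q(x)=\inf\{t>0:x\in tK\}$ and $\lambda(x)=\min(q(x),\|x\|^2)$. For $x\ne0$, either $\lambda(x)=q(x)$ and $x/w(x)\in K$, or $\|x/w(x)\|\le1/\|x\|$. Hence $L\subset K$. For $v\in K\setminus\{0\}$ we have $w(tv)\le1+t(1+\|v\|)$. Letting $t\to\infty$ shows that $L$ contains $sv$ for some $s\ge1/(1+\|v\|)$. By convexity, $cK\subset L$ with $c=1/(1+\max_{v\in K}\|v\|)$. $\square$

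**PROOF OF COROLLARY 2.** We use Theorem 1(i) in both directions.

*Sufficiency.* Let $C\subset\mathbb R$ be closed. Suppose that $\theta(z)\in C$ implies $\theta(z-v)\in C$ whenever $v\in L$ and $z,z-v\in\Omega$. Then $\theta^{-1}(C)$ is an $L$-set: take
$$F_k=\{z\in\theta^{-1}(C):\operatorname{dist}(z,\mathbb R^d\setminus\Omega)\ge2/k\},\qquad\delta_k=1/k .$$
In case (i) this applies to every closed $C$, so preimages of $F_\sigma$-sets are $L$-sets.

In case (ii) it applies to $C=(-\infty,b]$. By Lemma 3(ii), the preimage of any interval $(a,b]$ is then an $L$-set. For each $t\in J_j$ choose an interval $(t-\eta_t,t]$ missing $J_{1-j}$, and let $U_j$ be the union of these intervals. If two such intervals meet, one contains the right endpoint of the other. Hence $U_0\cap U_1=\varnothing$. Any union of intervals $(a,b]$ equals the union of countably many of them, so the sets $\theta^{-1}(U_j)$ are disjoint $L$-sets.

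In case (iii), use that preimages of open sets are open.

*Necessity.* Let $E_j\supset\theta^{-1}(J_j)$ be disjoint $L$-sets. The set $T_j=\theta(E_j\cap\Omega)$ is $\sigma$-compact, contains $J_j$ and misses $J_{1-j}$. By Lemma 4(ii), this settles case (i).

Suppose that $\theta$ can be lowered at $t\in J_j$, by means of $z$ and $v$. Then $E_j\cap\Omega$ contains $z-sv$ for all small $s\ge0$. By the intermediate value theorem, $T_j$ contains an interval $(t-\eta,t]$. This settles case (ii).

In case (iii), the same argument on both sides shows that $T_j$ is a neighborhood of each $t\in J_j$. So neither of $J_0,J_1$ meets the closure of the other, and they lie in disjoint open sets. $\square$

## 5. Extensions

The data may contain more than the vector whose mean is being tested. Let $Y$ take values in any measurable space, and let $T$ be a measurable map from that space to $\mathbb B$ whose range contains $S$. Let the $i$th hypothesis consist of all laws of $Y$ under which $T(Y)$ has law in $H(A_i;\lambda_i)$. Under the assumptions of Theorem 2, condition (c) is still necessary and sufficient for discernibility. For sufficiency, test using $T(Y)$ alone. For necessity, choose one preimage of each point of $D$, and note that the proof of (b) $\Rightarrow$ (c) involves only measures carried by $D$.

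For two hypotheses, the assumption that $\lambda_0$ and $\lambda_1$ are finite on the same set can always be arranged. Let $S_j=\{\lambda_j<\infty\}$. An observation outside $S_1$ rules out $H_1$, and one outside $S_0$ rules out $H_0$. Such an observation almost surely occurs unless the law is carried by $S_0\cap S_1$. Making both functions infinite off $S_0\cap S_1$ therefore does not affect discernibility. The interior in Theorem 2 then refers to $\operatorname{conv}(S_0\cap S_1)$.

Finally, in infinite dimensions the family $\{L_R\}$ cannot be replaced by its intersection.

**PROPOSITION 8.** *There is a finite moment function $\lambda$ on $\ell^2$ with $\bigcap_RL_R=\{0\}$, and there are sets $A_0,A_1$ lying in disjoint $F_\sigma$-sets, such that $H(A_0;\lambda)$ and $H(A_1;\lambda)$ are not discernible.*

**PROOF.** Let $e_n$ be the standard basis. Put $\lambda(ne_n)=0$ for $n\ge1$, and $\lambda(x)=\|x\|^2$ for all other $x$. Every $v\in L_R$ satisfies $|\langle v,e_k\rangle|\le1/R$ for $k\le R$, so $\bigcap_RL_R=\{0\}$. On the other hand, $e_n/2\in L_R$ for $n>R$.

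Let $A_0$ consist of the sums $\sum_{k\ge1}2^{-k}e_{n_k}$ with $n_1<n_2<\cdots$, and let $A_1$ consist of their finite partial sums. Then $A_0$ lies on the sphere of radius $3^{-1/2}$ about the origin, and $A_1$ lies in the open ball that this sphere bounds.

Let $E=\bigcup F_l$ be a $\lambda$-set containing $A_0$, with constants $\delta_l$. We may take the $F_l$ closed, since $F$ and $\overline F$ have the same $F^\delta$. Apply Baire's theorem in the space of increasing integer sequences. Some $F_l$ contains all points of $A_0$ with a prescribed initial string $n_1,\dots,n_k$, and we may lengthen this string until $2^{1-k}\le\delta_l$.

For any $R$, continue the string with indices exceeding $R$. The remainder $\sum_{j>k}2^{-j}e_{n_j}$ then lies in $2^{1-k}L_R\subset\delta_lL_R$. Hence $\sum_{j\le k}2^{-j}e_{n_j}\in F_l^{\delta_l}\subset E$. Every $\lambda$-set containing $A_0$ therefore meets $A_1$, and Theorem 2 applies. $\square$

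**QUESTION.** In an infinite-dimensional space, what replaces Theorem 1(ii) for means outside the interior of $\operatorname{conv}S$?
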